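\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[colorlinks, citecolor=red, linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Conf}{\mathrm{Conf}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[The inverse problem for the process of moduli]{The inverse problem for the process of moduli of the Ginibre and hyperbolic ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the Ginibre and hyperbolic ensembles are characterized, among point processes invariant under all isometries, by the law of their process of moduli. This law determines the correlation functions of order at most three, and it characterizes each ensemble among invariant determinantal processes. It does not determine the fourth correlation function. For each ensemble and each $m\geq4$, we construct a mixing invariant process with the same law of moduli and the same first $m-1$ correlation functions, whose whole configuration can be recovered from its restriction to any half-plane.
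\end{abstract}

\maketitle

\section{Formulation of the main results}

The results of this paper, Theorems~\ref{Three}--\ref{Main}, concern a converse to Kostlan's description of the moduli of the Ginibre and hyperbolic ensembles. Bufetov, Garc\'ia-Zelada and Lin \cite{BGL} studied the process of moduli as a point process in its own right and found its Gaussian and Poisson limits. We ask how much of the ensemble it remembers. Since the ensembles are invariant under isometries, the same law of distances is seen from every point of the plane. \emph{Can another invariant point process have this law of distances?}

We first fix the terminology and recall the ensembles. The theorems come next, followed by remarks on earlier work.

\subsection{Invariant point processes}
Throughout, $M$ is either the Euclidean plane $\mathbb{C}$ or the unit disc $\mathbb{D}$ with the hyperbolic metric of curvature $-1$. We write $d$ for the distance, $A$ for the area measure, $B(x,r)$ for the open disc of centre $x$ and radius $r$, and $G$ for the group of all isometries, reflections included. A half-plane is one side of a geodesic.

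Point processes on $M$ are assumed simple. They are random elements of the space $\Conf(M)$ of locally finite subsets, and $\Y(B)$ is the number of points of $\Y$ in $B$. The $k$-th \emph{correlation measure} $\rho_k^{\Y}$ gives to a subset of $M^k$ the expected number of $k$-tuples of distinct points of $\Y$ that it contains. The process is \emph{determinantal} if there is a measurable kernel $K$, not necessarily Hermitian, such that $\rho_k^{\Y}=\det[K(x_i,x_j)]_{i,j\leq k}\,A^{\otimes k}$ for all $k$.

We call $\Y$ \emph{invariant} if $g\Y$ has the law of $\Y$ for every $g\in G$. An invariant process is \emph{mixing} if, for all Borel sets $E,E'\subset\Conf(M)$,
\[
\mathbb{P}(\Y\in E,\ g\Y\in E')\longrightarrow\mathbb{P}(\Y\in E)\,\mathbb{P}(\Y\in E')\quad\text{as }d(0,g0)\to\infty.
\]

\begin{definition}[Process of moduli]
The \emph{process of moduli} of $\Y$ is $|\Y|=\{d(0,y):y\in\Y\}$, where points are counted with multiplicity.
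\end{definition}

\subsection{The Ginibre and hyperbolic ensembles}

\begin{definition}
The \emph{Ginibre ensemble} $\mathcal{G}$ on $\mathbb{C}$ and the \emph{hyperbolic ensemble} $\mathcal{H}_\alpha$ on $\mathbb{D}$, $\alpha>0$, are the determinantal processes whose kernels with respect to $A$ are, respectively,
\[
K(z,w)=\frac1\pi e^{z\overline w-\frac{|z|^2}2-\frac{|w|^2}2}
\quad\text{and}\quad
K(z,w)=\frac{\alpha}{4\pi}\,\frac{\big[(1-|z|^2)(1-|w|^2)\big]^{\frac{\alpha+1}2}}{(1-z\overline w)^{\alpha+1}}.
\]
\end{definition}

From now on, $\X$ denotes any one of these ensembles, $K$ its kernel, and $\lambda=K(z,z)$ its intensity. All of them are invariant; see \cite{HKPV, Kr}. Peres and Vir\'ag \cite{PV} proved that $\mathcal H_1$ is the zero set of the power series with independent standard complex Gaussian coefficients. As $K$ is the kernel of an orthogonal projection,
\begin{equation}\label{Variance}
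\Var\Big(\sum_{y\in\X}f(y)\Big)=\frac12\int_{M^2}[f(x)-f(y)]^2|K(x,y)|^2\,\dd A(x)\dd A(y)\leq\lambda\int_Mf^2\,\dd A .
\end{equation}

By \cite[Theorem~4.7.1]{HKPV}, which goes back to Kostlan \cite{Ko}, the set $\{|z|^2:z\in\X\}$ is distributed as a set of independent variables indexed by $n\geq1$. Their laws are $\mathrm{Gamma}(n,1)$ for $\mathcal G$ and $\mathrm{Beta}(n,\alpha)$ for $\mathcal H_\alpha$.

\subsection{Main results}
The first two theorems say what the moduli determine. The third is a structural property of the ensembles. We use it to prove the fourth, which shows that the first two are sharp.

\subsubsection{Uniqueness up to order three}

\begin{theorem}\label{Three}
Let $\Y$ and $\Y'$ be invariant point processes on $M$ with $\E[\Y(B(0,1))^3]<\infty$. If $|\Y|$ and $|\Y'|$ have the same law, then $\rho_k^{\Y}=\rho_k^{\Y'}$ for $k=1,2,3$.
\end{theorem}

\begin{theorem}\label{Determinantal}
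If $\Y$ is an invariant determinantal process and $|\Y|$ has the law of $|\X|$, then $\Y$ has the law of $\X$.
\end{theorem}

\subsubsection{Conditional independence in separated discs}
Let $r>0$, and let $\Xi\subset M$ be a finite or infinite set whose points are at distance at least $4r$ from one another. For $c\in\Xi$, put $B_c=B(c,r)$ and $N_c=\X(B_c)$, and let $U=\bigcup_cB_c$.

\begin{theorem}\label{Decoupling}
There is a continuous positive semi-definite kernel $\Gamma$ on $U\times U$ with the following property. Let $Z$ be a centred Gaussian field with covariance $\Gamma$, independent of $\X$. Then the series
\[
\psi(x)=Z(x)+\sum_{c\in\Xi}\ \sum_{y\in\X\cap B_c}\Gamma(x,y),\qquad x\in U,
\]
converges in $L^2$. Conditionally on $\psi$, $\X\setminus U$ and $(N_c)_{c\in\Xi}$, the configurations $\X\cap B_c$ are independent. Moreover, the points of $\X\cap B_c$, listed in uniformly random order, have a conditional density $p_c$ on $B_c^{N_c}$ that is continuous, and positive at tuples of distinct points.
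\end{theorem}

\subsubsection{Non-uniqueness from order four on}

\begin{theorem}\label{Main}
For every integer $m\geq4$, there is a point process $\Y$ on $M$ such that:
\begin{enumerate}
\item[(i)] $|\Y|$ has the law of $|\X|$;
\item[(ii)] $\rho_k^{\Y}=\rho_k^{\X}$ for $k<m$, whereas $\rho_m^{\Y}$ is not absolutely continuous;
\item[(iii)] $\Y$ is invariant and mixing;
\item[(iv)] for every half-plane $H$, the configuration $\Y$ is almost surely a measurable function of $\Y\cap H$.
\end{enumerate}
\end{theorem}

By (i), all the limit theorems of \cite{BGL} hold for $\Y$, as do the precise deviations for discs in \cite{FL}. By (iv), the points of $\Y$ outside a bounded set determine the points inside. In contrast, for $\mathcal G$ the exterior of a disc determines only the number of points inside \cite{GP}, and for $\mathcal H_\alpha$ it does not even determine that number \cite{HS, BQ1}.

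\begin{remark}
The threshold has a geometric reason. In the proof of Theorem~\ref{Main} we prescribe the perimeter of some $m$-gons of $\Y$ without altering the law of the distances from their vertices to any point. The construction needs three angle bisectors that are not concurrent. A quadrilateral can have them, and a triangle cannot.
\end{remark}

\begin{remark}
The closest earlier results that we know of concern the Poisson process. Moran \cite{Mo}, Sz\'asz \cite{Sz}, Baddeley and Silverman \cite{BS}, and Bedford and van den Berg \cite{BvB} gave non-Poisson processes that share with it the laws of certain counts, the second-order structure, or the $J$-function. The idea of changing the law inside cells in a way that a given statistic cannot detect comes from these works. They rely on the independence of distinct cells, which fails for $\X$, and Theorem~\ref{Decoupling} takes its place.

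The proof of that theorem is a Hubbard--Stratonovich transformation. As in \cite{BB}, the interaction is made positive by enlarging its diagonal part. The use of a divergence-free field to localize Coulomb forces appears in \cite{MR}. Finite clusters whose shape encodes a point of a Borel space, which we need for (iv), are used by Bj\"orklund \cite{Bj}. In Theorem~\ref{Three}, the cases $k\leq2$ are classical in the plane, and the case $k=3$ reflects the familiar fact that an isotropic bispectrum depends on three lengths only. Theorem~\ref{Determinantal} recovers a kernel from its minors, in the spirit of \cite{Lo}.
\end{remark}

\section{Proof of Theorem~\ref{Three} and Theorem~\ref{Determinantal}}

\subsection{A lemma on invariant polynomials}
In this section, $\nabla_i$ and $\Delta_i$ are the Euclidean gradient and Laplacian in the variable $z_i\in\mathbb{C}=\mathbb{R}^2$. The \emph{angular mean} of a function $F(z_1,\dots,z_k)$ is the mean of $F(e^{\mathrm{i}t_1}z_1,\dots,e^{\mathrm{i}t_k}z_k)$ over $t\in[0,2\pi]^k$.

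\begin{lemma}\label{Polynomial}
Let $k\leq3$, and let $p$ be a real polynomial on $(\mathbb{R}^2)^k$ that is unchanged when the same Euclidean isometry is applied to all variables. If the angular mean of $p$ is zero, then $p=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{Polynomial}]
The Laplacians commute with the angular mean, so
\begin{equation}\label{Laplacians}
(\Delta_1^{n_1}\cdots\Delta_k^{n_k}p)(0)=0\quad\text{for all }n_1,\dots,n_k\geq0.
\end{equation}
By the first fundamental theorem of invariant theory for $O(2)$, $p$ is a polynomial in the scalar products $z_i\cdot z_j$. The differential operator $p(\nabla)$ is therefore a polynomial in the $\nabla_i\cdot\nabla_j$.

The space of translation-invariant polynomials is stable under differentiation, and $\nabla_1+\dots+\nabla_k=0$ on it. On this space, $\nabla_1\cdot\nabla_2=-\Delta_1$ if $k=2$, and
\[
2\,\nabla_1\cdot\nabla_2=\Delta_3-\Delta_1-\Delta_2
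\]
if $k=3$, with similar formulas for the other pairs. Thus \eqref{Laplacians} gives $(p(\nabla)p)(0)=0$. But this number is $\sum_\beta\beta!\,p_\beta^2$, where the $p_\beta$ are the coefficients of $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{Three}}
Fix $k\leq3$ and let $\nu=\rho_k^{\Y}-\rho_k^{\Y'}$. By invariance and H\"older's inequality, both correlation measures are uniformly bounded on products of unit discs. The image of $\rho_k^{\Y}$ under $(w_i)\mapsto(d(0,w_i))$ is the $k$-th factorial moment measure of $|\Y|$. Hence $\nu$ annihilates every function of $|w_1|,\dots,|w_k|$ that is integrable for both measures.

Put
\[
b(z,w)=e^{-|z-w|^2}\ \text{ on }\mathbb{C},\qquad
b(z,w)=\frac{(1-|z|^2)^2(1-|w|^2)^2}{|1-z\overline w|^4}=\cosh^{-4}\frac{d(z,w)}2\ \text{ on }\mathbb{D},
\]
and
\[
F(z_1,\dots,z_k)=\int_{M^k}\prod_{i=1}^kb(z_i,w_i)\,\dd\nu(w).
\]
If $\overline z_i$ is replaced by an independent variable in $M$, the integrand becomes holomorphic. Locally uniformly in these $2k$ variables, it is bounded by $C\prod_ie^{C|w_i|-|w_i|^2}$ on $\mathbb{C}$ and by $C\prod_ie^{-2d(0,w_i)}$ on $\mathbb{D}$. These bounds are integrable, so $F$ is real-analytic. It is also $G$-invariant. Its angular mean is zero, because the mean of $b(e^{\mathrm{i}t}z,w)$ over $t$ depends on $w$ only through $|w|$.

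Suppose that $F\neq0$, and let $p$ be the non-zero homogeneous term of lowest degree in its Taylor series at the origin. Then $p$ is $O(2)$-invariant and its angular mean is zero. Invariance under translations along the geodesics through $0$ says that, for each $v\in\mathbb{C}$,
\[
\sum_iv\cdot\nabla_iF=0\ \text{ on }\mathbb{C},\qquad\sum_i(v-\overline vz_i^2)\cdot\nabla_iF=0\ \text{ on }\mathbb{D}.
\]
In both cases, the terms of lowest degree give $\sum_iv\cdot\nabla_ip=0$. So $p$ is invariant under Euclidean translations, which contradicts Lemma~\ref{Polynomial}. We conclude that $F=0$.

Finally, $b(z,w)/(b(z,0)b(0,w))$ equals $e^{z\overline w}e^{\overline zw}$ or $(1-z\overline w)^{-2}(1-\overline zw)^{-2}$. Expanding $F/\prod_ib(z_i,0)$ in powers of $z_i$ and $\overline z_i$, we see that all moments of the finite signed measure $\prod_ib(0,w_i)\,\nu$ on $\mathbb{C}^k$ vanish. Its Fourier transform is entire, so this measure is zero. Hence $\nu=0$, and Theorem~\ref{Three} is proved.

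\subsection{Proof of Theorem~\ref{Determinantal}}
Let $K'$ be a kernel of $\Y$. Write $T(x,y,z)=K(x,y)K(y,z)K(z,x)$, and define $T'$ in the same way from $K'$. By Theorem~\ref{Three}, $K'(x,x)=\lambda$ for almost every $x$, and almost everywhere
\[
K'(x,y)K'(y,x)=|K(x,y)|^2,\qquad T'(x,y,z)+T'(x,z,y)=2\,\mathrm{Re}\,T(x,y,z).
\]
The first identity gives $T'(x,y,z)T'(x,z,y)=|T(x,y,z)|^2$. Hence $T'\in\{T,\overline T\}$ almost everywhere.

By Fubini's theorem, after composing $K'$ with an isometry, we may assume that these relations hold almost everywhere when the first point is $0$. Put $u(x)=K'(0,x)/K(0,x)$ and replace $K'(x,y)$ by
\[
\frac{u(x)K'(x,y)}{u(y)}=\frac{T'(0,x,y)}{K(0,x)K(y,0)},
\]
which does not change the determinants. Since $K(0,x)=K(x,0)>0$, the new kernel equals $K$ or $\overline K$ at almost every pair. Write $K=|K|e^{\mathrm{i}\theta}$, where $\theta(x,y)$ is $\mathrm{Im}(x\overline y)$ or $-(\alpha+1)\arg(1-x\overline y)$. Then $K'=|K|e^{\mathrm{i}s\theta}$ for a measurable sign $s(x,y)$.

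Let $\theta_1,\theta_2,\theta_3$ and $s_1,s_2,s_3$ be the values of $\theta$ and $s$ at $(x,y)$, $(y,z)$, $(z,x)$. For almost every triple,
\[
\cos(s_1\theta_1+s_2\theta_2+s_3\theta_3)=\cos(\theta_1+\theta_2+\theta_3).
\]
If the signs are not all equal, say $s_1=s_2=-s_3$, this means that $\sin(\theta_1+\theta_2)\sin\theta_3=0$. Both factors are real-analytic and not identically zero (for the first, take $z=0$), so such triples form a null set. Thus $s(x,y)=s(y,z)=s(z,x)$ almost everywhere, and $s$ is almost everywhere constant. Now $K$ and $\overline K$ have the same principal minors, so $\Y$ and $\X$ have the same correlation functions. These are bounded by $\lambda^k$ and therefore determine the law. Theorem~\ref{Determinantal} is proved.

\section{Proof of Theorem~\ref{Decoupling}}
We first recall the law of $\X$ in one disc given the exterior. We then build a kernel $\Gamma$ that reproduces the interaction between different discs, and conclude by Bayes' formula.

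From here on, gradients, divergences and Laplacians are those of the metric of $M$. Let $\delta(x,y)=|x-y|$ on $\mathbb{C}$ and $\delta(x,y)=|x-y|/|1-x\overline y|=\tanh(d(x,y)/2)$ on $\mathbb{D}$. Then $\frac1{2\pi}\log\delta$ is a fundamental solution of the Laplacian. Put
\[
f_{c,x}(y)=2\log\frac{\delta(x,y)}{\delta(c,y)}.
\]
For $d(c,x)\leq2r$ and $t=d(c,y)\geq3r$, we have, with $C=C(r)$,
\begin{equation}\label{Decay}
\begin{aligned}
&|f_{c,x}(y)|\leq Ct^{-1},&&|\nabla f_{c,x}(y)|\leq Ct^{-2}&&\text{on }\mathbb{C},\\
&|f_{c,x}(y)|\leq Ce^{-t},&&|\nabla f_{c,x}(y)|\leq Ce^{-t}&&\text{on }\mathbb{D}.
\end{aligned}
\end{equation}
In both cases, the bound on the gradient is square-integrable at infinity, and
\begin{equation}\label{Annulus}
\int_{R-r\leq d(c,y)\leq R+r}f_{c,x}(y)^2\,\dd A(y)\xrightarrow[R\to+\infty]{}0.
\end{equation}
By \eqref{Variance}, the centred linear statistic $S(f)=\sum_{y\in\X}f(y)-\lambda\int f\,\dd A$ extends to a bounded linear map $S:L^2(A)\to L^2(\mathbb{P})$.

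\subsection{The conditional law in one disc}

\begin{lemma}\label{OneDisc}
The limit
\[
\Phi_c(x)=\lim_{R\to+\infty}\ \sum_{y\in\X,\ r\leq d(c,y)<R}f_{c,x}(y)
\]
exists in probability, uniformly in $x\in B_c$, and is harmonic in $B_c$. Given $\X\setminus B_c$ and $N_c=n$, the points of $\X\cap B_c$ have a density with respect to $A^{\otimes n}$ proportional to
\begin{equation}\label{Gibbs}
\prod_{i<j}\delta(x_i,x_j)^2\prod_{i=1}^nw_c(x_i)e^{\Phi_c(x_i)},
\end{equation}
where $w_c(x)=e^{-\delta(c,x)^2}$ for $\mathcal G$ and $w_c(x)=(1-\delta(c,x)^2)^\alpha$ for $\mathcal H_\alpha$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{OneDisc}]
By invariance, take $c=0$ and write $B=B_0$. The mean of $f_{0,x}$ on a circle centred at $0$ that surrounds $x$ is zero, because it is a radial harmonic function of $x$ vanishing at $0$.

Let $x\in B(0,2r)$, and let $f$ be the restriction of $f_{0,x}$ to $\{R\leq d(0,y)<R'\}$, where $R\geq3r$. On $\mathbb{D}$, \eqref{Variance} and \eqref{Decay} give $\E[S(f)^2]\leq Ce^{-R}$. On $\mathbb{C}$, suppose first that $R'\leq2R$. Then $|f|\leq C/R$ and $f$ has total variation at most $C$, so $\|f(\cdot+v)-f\|_2^2\leq C|v|/R$. The equality in \eqref{Variance} gives $\E[S(f)^2]\leq C/R$. Summing $L^2$ norms over dyadic annuli extends this bound to all $R'$. The sums over $\{3r\leq d(0,y)<R\}$ thus converge in $L^2(\mathbb{P}\otimes A|_{B(0,2r)})$. They are harmonic in $x\in B(0,2r)$, and the first assertion follows.

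For $\mathcal G$, formula \eqref{Gibbs} is the known expression of the conditional measure; see Bufetov and Qiu \cite{BQ2}, and also Osada and Shirai \cite{OS}.

For $\mathcal H_\alpha$, we argue as Bufetov \cite{Bu} does for $\alpha=1$. By \cite[Theorem~1.4]{BQ1}, the reduced Palm measure of $\mathcal H_\alpha$ at $x$ has density $\kappa^{-1}\exp S(2\log\delta(x,\cdot))$ with respect to the law of $\mathcal H_\alpha$. The hypothesis of that theorem reads $\int_{\mathbb{D}}(1-|z|)^2\dd A<\infty$ here, and it holds. By invariance, the normalizing constant $\kappa$ does not depend on $x$. For $x\in B$, split
\[
2\log\delta(x,\cdot)=2\chi_B\log\delta(x,\cdot)+\chi_{M\setminus B}\,f_{0,x}+2\chi_{M\setminus B}\log\delta(0,\cdot).
\]
The function $-2\lambda\int_B\log\delta(x,y)\,\dd A(y)$ is radial and has Laplacian $-4\pi\lambda=-\alpha$ in $B$. It therefore equals $\log w_0(x)$ up to a constant. So the definition of Palm measures gives, for measurable $F\geq0$,
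\[
\E\sum_{x\in\X\cap B}F(x,\X\setminus\{x\})=\int_B\E\Big[F(x,\X)\,\Theta\,w_0(x)e^{\Phi_0(x)}\prod_{y\in\X\cap B}\delta(x,y)^2\Big]\dd A(x),
\]
where $\Theta$ is a positive function of $\X\setminus B$. Applying this identity $n$ times yields \eqref{Gibbs}.
\end{proof}

\subsection{Construction of the Gaussian field}
Fix a smooth radial probability density $\eta_0$ supported in $B(0,r/2)$, and let $\eta_x$ be its translate centred at $x$. For $x\in B_c$, let $(\gamma_s)$ be the one-parameter group of translations along the geodesic through $c$ and $x$ with $\gamma_1c=x$. Let $V_x$ be the vector field that generates it, with $V_c=0$. Define
\[
\mathbf e_x=\Big(\int_0^1\eta_{\gamma_sc}\,\dd s\Big)V_x,\qquad
u_x=\frac1{2\pi}\int_M\log\delta(\cdot,y)\,(\eta_c-\eta_x)(y)\,\dd A(y),\qquad
\mathbf j_x=\mathbf e_x-\nabla u_x.
\]
The field $\mathbf e_x$ is supported in $B(c,2r)$ and depends smoothly on $x$. Since $V_x$ is divergence-free, $\partial_s\eta_{\gamma_sc}=-\mathrm{div}(\eta_{\gamma_sc}V_x)$. Hence $\mathrm{div}\,\mathbf e_x=\eta_c-\eta_x=\Delta u_x$, and $\mathrm{div}\,\mathbf j_x=0$.

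By the mean value property, $u_x=-f_{c,x}/(4\pi)$ outside $B(c,2r)$. Cutting $u_x$ off in the annulus of \eqref{Annulus} shows that $\nabla u_x$ is an $L^2$ limit of gradients of test functions. So $\mathbf j_x$ is the orthogonal projection of $\mathbf e_x$ onto the square-integrable divergence-free fields. With $W$ a white noise indexed by square-integrable vector fields and independent of $\X$, we set
\begin{equation}\label{Field}
\Gamma(x,y)=4\pi\langle\mathbf j_x,\mathbf j_y\rangle,\qquad Z(x)=\sqrt{4\pi}\,W(\mathbf j_x).
\end{equation}
On each disc, $\|\mathbf j_x-\mathbf j_{x'}\|\leq\|\mathbf e_x-\mathbf e_{x'}\|\leq Cd(x,x')$. Thus $\Gamma$ is continuous, and $Z$ has a version that is continuous up to the boundary of each disc.

Let $x\in B_c$ and $y\in B_{c'}$ with $c\neq c'$. The fields $\mathbf e_x$ and $\mathbf e_y$ have disjoint supports, and $u_x$ is harmonic in $B(c',2r)$. Therefore
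\[
\langle\mathbf j_x,\mathbf j_y\rangle=\langle\mathbf j_x,\mathbf e_y\rangle=-\langle\nabla u_x,\mathbf e_y\rangle=\int_Mu_x(\eta_{c'}-\eta_y)\,\dd A=u_x(c')-u_x(y),
\]
that is,
\begin{equation}\label{OffDiagonal}
\Gamma(x,y)=f_{c,x}(y)-f_{c,x}(c').
\end{equation}

As a function of $y$, the right-hand side of \eqref{OffDiagonal} has integral zero over each $B_{c'}$. By \eqref{Decay}, it is dominated on $U\setminus B_c$ by a square-integrable function that does not depend on $x\in B(c,2r)$. It is also harmonic in $x\in B(c,2r)$. Hence the series
\[
T_c(x)=\sum_{c'\neq c}\ \sum_{y\in\X\cap B_{c'}}\Gamma(x,y)
\]
converges in $L^2(\mathbb{P})$ for the uniform norm on $B_c$, in any order of summation. In particular, $\psi$ is well defined and continuous.

\subsection{Bayes' formula and conclusion of the proof}
Let $\F_0$ be generated by $\X\setminus U$ and $(N_c)_{c\in\Xi}$, and let $\F$ be generated by $\F_0$ and $\psi$. All $\sigma$-algebras are completed.

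We claim that $\Phi_c-T_c$ is $\F_0$-measurable. Put $\widehat y=c'$ for $y\in B_{c'}$ and $\widehat y=y$ for $y\notin U$, and let $\Lambda_R=\{y\notin B_c:d(c,\widehat y)<R\}$. For $x\in B_c$, \eqref{OffDiagonal} gives
\[
S\big(y\mapsto\chi_{\Lambda_R}(y)f_{c,x}(\widehat y)\big)=S(\chi_{\Lambda_R}f_{c,x})-S\big(\chi_{\Lambda_R\cap U}\Gamma(x,\cdot)\big).
\]
The left-hand side is $\F_0$-measurable. The last statistic tends to $T_c(x)$. The set $\Lambda_R$ differs from $\{r\leq d(c,y)<R\}$ only inside the annulus of \eqref{Annulus}, so $S(\chi_{\Lambda_R}f_{c,x})$ tends to $\Phi_c(x)$. This proves the claim.

Now fix $c$, let $x_1,\dots,x_n$ be the points of $\X\cap B_c$, and put
\[
\psi'=Z+\sum_{i=1}^n\Gamma(\cdot,x_i).
\]
The field $\psi-\psi'$ is a function of $\X\setminus B_c$, and it equals $T_c$ on $B_c$. Conditioning on $(\X\setminus B_c,N_c,\psi)$ is thus the same as conditioning on $(\X\setminus B_c,N_c,\psi')$. By the Cameron--Martin formula, the law of $\psi'$ given $\X$ has density
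\[
\exp\Big(\sum_i\psi'(x_i)-\frac12\sum_{i,j}\Gamma(x_i,x_j)\Big)
\]
with respect to the law of $Z$. We multiply this by \eqref{Gibbs} and use $\psi'=\psi-T_c$ on $B_c$. By Bayes' formula, the density of $(x_1,\dots,x_n)$ given $(\X\setminus B_c,N_c,\psi)$ is
\begin{equation}\label{Posterior}
p_c(x)\ \propto\ \prod_{i<j}\delta(x_i,x_j)^2\ \prod_iw_c(x_i)\,e^{(\Phi_c-T_c+\psi)(x_i)}\ \prod_{i,j}e^{-\Gamma(x_i,x_j)/2}.
\end{equation}
This density is continuous, and positive at tuples of distinct points. By the claim, it is $\F$-measurable. So, given $\F$, each $\X\cap B_c$ is independent of the family of all the others, and mutual independence follows by induction. Theorem~\ref{Decoupling} is proved.

\section{Proof of Theorem~\ref{Main}}
Fix $m\geq4$ and $r>0$. We shall add to the conditional laws of Theorem~\ref{Decoupling} a signed measure that distances to a point cannot detect, wherever that point lies.

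\subsection{A lemma on measures invisible from every centre}
For $x\in M^m$, let $\Per(x)=\sum_{i=1}^md(x_i,x_{i+1})$, with indices taken modulo $m$.

\begin{lemma}\label{Invisible}
There are a compact set $Q\subset B(0,r)^m$, an open interval $I$, and a measurable family $(h_\ell)_{\ell\in I}$ of finite signed measures on $Q$ such that:
\begin{enumerate}
\item[(a)] for every $w\in M$, the image of $h_\ell$ under $x\mapsto(d(w,x_i))_{i\leq m}$ is zero;
\item[(b)] the image of $h_\ell$ under the map that forgets any one coordinate is zero;
\item[(c)] $h_\ell=\sigma_\ell+\phi_\ell A^{\otimes m}$, where $|\phi_\ell|\leq\chi_Q$ and $\sigma_\ell$ is a non-zero positive measure on $Q\cap\{\Per=\ell\}$;
\item[(d)] for $x\in Q$, the distances $d(x_i,x_j)$, $i<j$, are positive and distinct, and every reordering $x'$ of $x$ with $\Per(x')\in I$ satisfies $\Per(x')=\Per(x)$.
\end{enumerate}
\end{lemma}

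\begin{proof}[Proof of Lemma~\ref{Invisible}]
Let $V_1,V_2,V_3$ be a basis of the Killing fields of $M$, and let $V_a^{(i)}$ denote $V_a$ acting on the variable $x_i$. Consider the differential operators
\[
D=\sum_{\tau\in S_3}\mathrm{sgn}(\tau)\,V_{\tau(1)}^{(1)}V_{\tau(2)}^{(2)}V_{\tau(3)}^{(3)},\qquad L=\Delta_1\cdots\Delta_mD.
\]
The operator $L$ has order $q=2m+3$, and its transpose is $L^t=-D\Delta_1\cdots\Delta_m$.

\emph{Step 1. Every measure of the form $Lv$, with $v$ compactly supported, satisfies (a) and (b).}
Property (b) holds because $L^t$ kills the functions that do not depend on one of the variables. For (a), let $F(x)=\prod_iF_i(x_i)$, where the $F_i$ are smooth and radial about $w$. Then $\Delta_1\cdots\Delta_mF$ has the same form. A change of basis only multiplies $D$ by a non-zero constant, so we may suppose that $V_1$ generates the rotations about $w$. Each term of $D$ then applies $V_1$ to a radial factor. Hence $L^tF=0$, which gives (a).

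\emph{Step 2. Choice of a polygon.}
At a tuple of distinct points, the principal symbol of $L$ evaluated on the differential of $\Per$ is
\[
s(x)=\prod_{i=1}^m|\nabla_i\Per|^2\cdot\det\big[\langle V_a(x_i),\nabla_i\Per\rangle\big]_{a,i\leq3}.
\]
The vector $-\nabla_i\Per$ is the sum of the unit vectors at $x_i$ that point to the two neighbours. For a strictly convex polygon, it is non-zero and tangent to the angle bisector.

Take a regular $m$-gon in $B(0,r)$ centred at $0$, and move $x_4$ to the midpoint of the side $[x_4,x_5]$. The new polygon $x^0$ is strictly convex. Its angles at $x_1$ and $x_2$ are unchanged, so these two bisectors pass through $0$, with different directions. At $x_3$ exactly one side has turned, and the bisector no longer passes through $0$.

Suppose that a Killing field $V$ is orthogonal to the bisectors at $x_1$, $x_2$ and $x_3$. The tangential component of a Killing field is constant along a geodesic, so the first two conditions give $V(0)=0$. Then $V$ generates rotations about $0$, and the third condition forces $V=0$. Hence $s(x^0)\neq0$. Changing the sign of $V_1$ if necessary, we assume that $s(x^0)>0$.

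The functions $d(x_i,x_j)$, $i<j$, are real-analytic on the connected set of tuples of distinct points. They are linearly independent, because only $d(x_i,x_j)$ fails to be smooth at a generic point of $\{x_i=x_j\}$. After a small perturbation of $x^0$, we may thus assume that its distances are distinct and that every reordering with a different set of sides has a different perimeter. If $Q$ is a small compact neighbourhood of $x^0$ and $I$ a small interval around $\Per(x^0)$, then $s>0$ on $Q$ and (d) holds.

\emph{Step 3. Definition of $h_\ell$.}
Let $\omega\geq0$ be smooth and supported in $Q$, with $\omega(x^0)>0$. Since $\Per$ is a submersion near $Q$, the chain rule gives, for any distribution $\varphi$ on $\mathbb{R}$,
\[
L\big(\omega\,\varphi(\Per)\big)=\omega s\,\varphi^{(q)}(\Per)+\sum_{j<q}a_j\,\varphi^{(j)}(\Per),
\]
where the $a_j$ are smooth, supported in $Q$ and independent of $\varphi$. Let $h_\ell$ be this distribution for $\varphi(t)=(t-\ell)_+^{q-1}/(q-1)!$. Then $\varphi^{(q)}$ is the unit mass at $\ell$, so the first term is a positive measure $\sigma_\ell$ on $\{\Per=\ell\}$. After shrinking $I$, it is non-zero for all $\ell\in I$. The other terms are functions, bounded uniformly in $\ell\in I$. Multiplying $\omega$ by a small constant gives (c).
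\end{proof}

\subsection{Construction of the process}
Let $\X$, $W$ and $\mathcal P$ be independent, where $W$ is the white noise of \eqref{Field} and $\mathcal P$ is a Poisson process on $G\times\{1,2,\dots\}\times[0,1]$. The intensity of $\mathcal P$ is the product of Haar measure, the weights $2^{-n}$, and Lebesgue measure.

Keep those points $(g,n,\xi)$ of $\mathcal P$ for which $d(g0,g'0)>4r$ for every other point $(g',n',\xi')$. Let $\Xi$ be the set of the corresponding centres $c=g0$. Each $c\in\Xi$ comes with a frame $g_c$, a rank $n_c$ and a uniform variable $\xi_c$.

We apply Theorem~\ref{Decoupling} conditionally on $\mathcal P$. The fields in its proof are limits in probability for each $\Xi$, so they have versions that are jointly measurable in $\Xi$. Call $c$ \emph{active} if $N_c=m$, and in that case let $\mathbf x_c$ list the points of $\X\cap B_c$ in uniformly random order. Let $\Y_0$ be $\X$ with the points in the active discs removed. We enlarge $\F$ by $\Xi$, the frames, the ranks and $\Y_0$. Given $\F$, the tuples $\mathbf x_c$ are still independent with densities $p_c$, and the $\xi_c$ are independent and uniform.

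For active $c$ and $\ell\in I$, put
\[
\varepsilon_c=\min_{x\in Q}p_c(g_cx)>0,\qquad\pi_{c,\ell}=p_cA^{\otimes m}+\varepsilon_c\,(g_c)_*h_\ell.
\]
By (b) and (c), $\pi_{c,\ell}$ is a probability measure on $B_c^m$.

Fix a Cantor set $\mathcal C\subset I$ of Lebesgue measure zero and a Borel injection $\iota:\Conf(M)\to\mathcal C$. We refill the active discs in increasing order of rank. Suppose that $\Y_{n-1}$ has been defined. For every active $c$ of rank $n$, let
\begin{equation}\label{Message}
\ell_c=\iota(g_c^{-1}\Y_{n-1}),
\end{equation}
and use $\xi_c$ to draw a tuple $\mathbf y_c$ with law $\pi_{c,\ell_c}$. More precisely, $g_c^{-1}\mathbf y_c$ is a fixed Borel function of the measure $(g_c^{-1})_*\pi_{c,\ell_c}$ and of $\xi_c$. Let $\Y_n$ be the union of $\Y_{n-1}$ and the points of these tuples. Finally, set $\Y=\bigcup_n\Y_n$.

Call an active centre \emph{marked} if $\mathbf y_c\in g_cQ$ and $\Per(\mathbf y_c)=\ell_c$. Given $\F$ and the tuples of lower rank, this event has probability $\varepsilon_c\sigma_{\ell_c}(Q)>0$. Also, $\mathbb{P}(\X(B(0,r))=m)>0$ by Kostlan's description. So, for each $n$, the disc $B(0,1)$ contains a marked centre of rank $n$ with positive probability.

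\subsection{The moduli and the correlation measures}
We work conditionally on $\F$. For finitely many active $c$, let $F_c$ be a bounded measurable function on $B_c^m$ whose integral against $(g_c)_*h_\ell$ is zero for all $\ell$. Then $\int F_c\,\dd\pi_{c,\ell}$ does not depend on $\ell$. Integrating out the tuples in decreasing order of rank, we get
\begin{equation}\label{Product}
\E\Big[\prod_cF_c(\mathbf y_c)\,\Big|\,\F\Big]=\prod_c\int F_c\,p_c\,\dd A^{\otimes m}=\E\Big[\prod_cF_c(\mathbf x_c)\,\Big|\,\F\Big].
\end{equation}

By (a), applied with $w=g_c^{-1}0$, we may take for $F_c$ any function of the moduli of the $m$ points. Since $\X$ and $\Y$ share the $\F$-measurable part $\Y_0$, this proves (i).

By (b), we may also take for $F_c$ any function of fewer than $m$ coordinates. The number of $k$-tuples of distinct points of $\Y$ in a bounded product set is a finite sum of products of indicators. There is one term for each way of assigning the $k$ places to points of $\Y_0$ and to coordinates of the $\mathbf y_c$. Identity \eqref{Product} applies to each term in which no $\mathbf y_c$ is used entirely. It follows that $\rho_k^{\Y}=\rho_k^{\X}$ for $k<m$. It also follows that
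\begin{equation}\label{Mixed}
\begin{gathered}
\text{the $m$-tuples of distinct points of $\Y$ that are not reorderings}\\
\text{of some $\mathbf y_c$ have an absolutely continuous mean measure.}
\end{gathered}
\end{equation}
The set $\{\Per\in\mathcal C\}$ is $A^{\otimes m}$-null, since the gradient of $\Per$ is non-zero almost everywhere. The marked centres give it positive $\rho_m^{\Y}$-measure. This proves (ii).

\subsection{Invariance and mixing}
The group $G$ acts on $(\X,W,\mathcal P)$ and preserves its law. The action is mixing on each component. For $\mathcal P$, this follows from independence on disjoint sets. For $W$, it holds because $\langle\mathbf j,g_*\mathbf j'\rangle\to0$ for any two square-integrable fields. For $\X$, expand
\[
\E\prod_{y\in\X}(1+f(y))(1+f'(gy))
\]
in correlation functions, where $f$ and $f'$ are compactly supported with values in $[-1,0]$. The series is dominated by Hadamard's inequality, and each term factorizes in the limit because $K(x,y)\to0$ as $d(x,y)\to\infty$. The products $\prod_y(1+f(y))$ span a dense subspace of $L^2$, so $\X$ is mixing.

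The action on the triple is therefore mixing. Each step of the construction commutes almost surely with any given isometry; for the densities $p_c$, this is seen from \eqref{Field} and \eqref{Posterior}. Thus $\Y$ is an equivariant function of the triple, and (iii) follows.

\subsection{Reconstruction and conclusion of the proof}
The following three statements hold almost surely.
\begin{enumerate}
\item[(1)] Every $m$-tuple of distinct points of $\Y$ with perimeter in $\mathcal C$ is a reordering of $\mathbf y_c$ for a marked $c$, and its perimeter is $\ell_c$.
\item[(2)] Different pairs of points of $\Y$ are at different distances, and no three points of $\Y$ lie on a geodesic.
\item[(3)] Every half-plane contains infinitely many points of $\Y_0$ and, for each $n$, a disc $B_c$ with $c$ marked and of rank $n$.
\end{enumerate}
Indeed, on the event that $c$ is not marked, the conditional law of $\mathbf y_c$ is absolutely continuous. Together with \eqref{Mixed} and (d), this gives (1). Statement (2) involves at most four points at a time, and it follows in the same way from (ii), \eqref{Mixed} and (d).

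For (3), let $\gamma$ be a unit translation along a geodesic through $0$. By mixing, $\gamma$ acts ergodically on the triple. Hence, almost surely, $\Y_0$ meets $\gamma^jB(0,1)$ for infinitely many $j\geq1$, and so does the set of marked centres of rank $n$. This holds simultaneously for all $n$ and for a countable dense set of directions. For any half-plane $H$, one of these directions satisfies $d(\gamma^j0,M\setminus H)\to\infty$, which gives (3).

Assume (1)--(3), and suppose that we are given $\Y\cap H$. Take any $m$-tuple of distinct points of $\Y\cap H$ with perimeter $\ell\in\mathcal C$. By (1) and \eqref{Message},
\[
\zeta:=\iota^{-1}(\ell)=g_c^{-1}\Y_{n_c-1}
\]
for some marked $c$. We claim that $g_c$ is the only isometry $g$ with $g\zeta\cap H\subset\Y\cap H$. If $g$ has this property, then $\gamma=gg_c^{-1}$ maps the set $\Y_0\cap\gamma^{-1}H$ into $\Y$. This set is infinite by (3). By (2), $\gamma$ maps each of its two-point subsets onto itself, and so it fixes each of its points. Three of these points do not lie on a geodesic, so $\gamma$ is the identity.

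Thus $\Y\cap H$ determines $g_c\zeta=\Y_{n_c-1}$. By (3), all ranks occur in $H$, so the union of the configurations obtained in this way is $\Y$. The restriction to $H$ is therefore injective on a Borel set of configurations of full probability, and its inverse is measurable by the Lusin--Souslin theorem. This gives (iv), and Theorem~\ref{Main} is proved.

\begin{question}
The ensembles $\mathcal G$ and $\mathcal H_\alpha$ are negatively associated. Does Theorem~\ref{Determinantal} remain true if $\Y$ is assumed negatively associated instead of determinantal?
\end{question}

\end{document}
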